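\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eop}{\qquad\rule{2mm}{2mm}}

\title{\bf Sharper Win Probability Bounds for\\ Random Knockout Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players with values $v_1\ge\cdots\ge v_n>0$ enter a knockout tournament in which each round has a prescribed number of randomly drawn matches, and $i$ beats $j$ with probability $v_i/(v_i+v_j)$. Adler, Cao, Karp, Pek\"oz and Ross showed that the tournament win probabilities satisfy $P_1\ge v_1/\sum_j v_j$ and $P_n\le v_n/\sum_j v_j$. We replace both inequalities by bounds that hold for every format, are strictly better whenever $v_1>v_{n-1}$, and are attained by the format with one match per round when $v_2=\cdots=v_n$. We also prove that $P_i/v_i$ decreases in $i$, and we determine $\ln P_1$ to within a factor of $2/\ln 2$ for all values and formats. Finally, we show that for large $n$ there are values for which one match per round is better for the strongest player than the balanced format. This disproves both parts of a conjecture of those authors.
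\end{abstract}

\section{Introduction}

Players $1,\ldots,n$, where $n\ge2$, have values $v_1\ge\cdots\ge v_n>0$ with sum $V$. When $i$ and $j$ meet, $i$ wins with probability
$$p_{ij}=\frac{v_i}{v_i+v_j},$$
independently of all else, and the loser leaves the tournament. A {\it format} prescribes the number of matches in each round, with $n-1$ matches in all. In a round with $m$ matches, the {\it draw} is chosen uniformly from all collections of $m$ disjoint pairs of remaining players. Those who are left unpaired have a bye. Let $P_i$ be the probability that $i$ is the last player left. The {\it one-match format} has a single match in every round. The {\it balanced format} uses one round, if needed, to reduce the number of players to $2^{\lfloor\log_2n\rfloor}$, and has no byes after that.

Adler, Cao, Karp, Pek\"oz and Ross \cite[Theorem 1]{Adler} proved that under every format
\begin{equation}\label{old}
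P_1\ge v_1/V,\qquad P_n\le v_n/V.
\end{equation}
In Section 3 we prove that under every format
\begin{equation}\label{L}
P_1\ge L\equiv\prod_{k=2}^n\frac{A_k}{A_k+v_k},\qquad\mbox{where}\quad A_k=\sum_{j<k}v_j\,\frac{v_1+v_k}{v_j+v_k}.
\end{equation}
If $A_k$ is lowered to $\sum_{j<k}v_j$, the product telescopes to $v_1/V$. Thus (\ref{L}) improves the first bound in (\ref{old}) factor by factor. The gain can be a power of $n$, and when $v_2=\cdots=v_n$ no larger bound holds for all formats.

In Section 4 we show that
$$P_1/v_1\ge P_2/v_2\ge\cdots\ge P_n/v_n.$$
This contains both parts of (\ref{old}), and together with (\ref{L}) it gives an improved bound on $P_n$. In Section 5 we prove that
$$e^{-2\mu/v_1}\le P_1\le 2^{-\mu/v_1},$$
where $\mu$ is the expected maximum of independent exponential random variables with means $v_2,\ldots,v_n$. Neither constant can be improved. In Section 6 we take up the conjecture of \cite{Adler} that, for arbitrary values, $P_1$ is largest under the balanced format and smallest under the one-match format. Both parts are false when $n=2^s$ with $s\ge14$, and also for every sufficiently large $n$.

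Throughout, ``increasing'' and ``decreasing'' are meant in the weak sense, and $S+j$ and $S-j$ stand for $S\cup\{j\}$ and $S\setminus\{j\}$. We write $H_n=\sum_{k=1}^n1/k$.

\section{Literature Review}

The closest work is \cite{Adler}, whose results and conjecture we cite from the arXiv version. There (\ref{old}) is proved by showing that the strongest player's share of the total remaining value is a submartingale. We keep that plan in Section 3, with a different submartingale. We also borrow from \cite{Adler} the device of interchanging the opponents of two players, and the idea of following a player's surrogate, which we call its line. In addition to (\ref{old}), that paper gives an upper bound based on a player's chance against a randomly chosen opponent. It also gives a lower bound, depending on the format, in which a player is charged with meeting the strongest possible opponents.

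Chung and Hwang \cite{ChungHwang} showed that $P_1\ge\cdots\ge P_n$ when players with these match probabilities are placed at random in any fixed bracket. For the formats considered here, Theorem \ref{ratio} strengthens their conclusion to $P_i/P_j\ge v_i/v_j$ for $i<j$. Cao and Ross \cite{CaoRoss} gave bounds for the bracket in which each winner meets the next player in a random queue. We make no claims about fixed brackets.

When $v_1>v_2=\cdots=v_n$, the balanced format maximizes $P_1$, by Maurer \cite{Maurer}, and the one-match format minimizes it, by \cite[Theorem 5]{Adler}. These results led to the conjecture treated in Section 6.

The representation of a match as a race between exponential lifetimes, used in Section 5, is familiar from the gladiator game of Kaminsky, Luks and Nelson \cite{KLN}; see also Rinott, Scarsini and Yu \cite{RSY}. The pairings of the one-match format form the jump chain of Kingman's coalescent \cite{Kingman}. The two facts about that chain used in Section 6 are classical, and we include their short derivation.

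\section{A Product Lower Bound for the Strongest Player}

In this section we prove (\ref{L}).

\begin{theorem}\label{main}
Under every format, $P_1\ge L\ge v_1/V$. The second inequality is strict if $v_1>v_{n-1}$. If $v_2=\cdots=v_n$, then $P_1=L$ under the one-match format.
\end{theorem}

We first extend $L$ to sets of remaining players. Write $x=v_1$ and $q_k=p_{k1}$, so that $q_k\le1/2$. For a set $B$ of players let
$$A(B,t)=\sum_{l\in B}v_l\,\frac{x+t}{v_l+t}.$$
This is decreasing in $t$, because $v_l\le x$. If $1\in U$, let
\begin{equation}\label{G}
G(U)=\prod_{k\in U-1}\frac{d_k}{d_k+q_k},\qquad d_k=\sum_{l\in U,\ l<k}p_{lk},
\end{equation}
and let $G(U)=0$ if $1\notin U$. If $B$ is the set of members of $U$ that precede $k$, then the factor of $k$ equals $A(B,v_k)/(A(B,v_k)+v_k)$. In particular, $G(\{1,\ldots,n\})=L$ and $G(\{1\})=1$. The proof of the theorem rests on two lemmas.

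\begin{lemma}\label{Gprop}
Suppose that $1\in R$ and $j,k\notin R$. Then
\begin{description}
\item[(i)] $\displaystyle \frac{G(R)}2\le G(R+j)\le G(R)\,\frac{A(R,v_j)}{A(R,v_j)+v_j}$;
\item[(ii)] $G(R+j)\le G(R+k)$ if $v_j\ge v_k$.
\end{description}
\end{lemma}
{\bf Proof:} (i) Inserting $j$ does not reduce any existing factor, and the new factor is at least $p_{1j}\ge1/2$. This gives the first inequality.

The product (\ref{G}) can be formed for any ordering of $U$ that begins with 1, by letting $d_k$ be the sum over the predecessors of $k$. The right side of (i) is the product obtained by moving $j$ to the end. So it suffices to show that interchanging consecutive players $j,k$ with $v_j\ge v_k$ does not reduce the product.

Let $B$ be the set preceding both players, and put $d=\sum_{l\in B}p_{lj}$, $d'=\sum_{l\in B}p_{lk}$ and $c=v_jv_k/(v_j+v_k)$. Only the factors of $j$ and $k$ change. After division by $\frac{d}{d+q_j}\frac{d'}{d'+q_k}$, their products in the orders $(j,k)$ and $(k,j)$ are, respectively,
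$$1+\frac{c}{A(B,v_k)(d'+q_k+p_{jk})}\qquad\mbox{and}\qquad 1+\frac{c}{A(B,v_j)(d+q_j+p_{kj})}.$$
The first is at most the second, because $A(B,v_k)\ge A(B,v_j)$, $p_{jk}\ge p_{kj}$, and $d'+q_k=1+\sum_{l\in B-1}p_{lk}\ge d+q_j$.

(ii) Let the value $v_j$ of a member of $U-1$ vary in $(0,x]$, keeping the players in order of decreasing value. The order of tied players does not matter, so $G(U)$ is continuous in $v_j$. It therefore suffices to show that $-\ln G(U)$ has a nonnegative derivative while the order is fixed.

Number the members of $U$ consecutively, and let
$$e_k=d_k+q_k=1+\sum_{1<l<k}p_{lk}.$$
For $k\ge3$ we have $e_k\ge e_{k-1}+1/2$, and hence $d_k\ge e_{k-1}$. Apply $v_j\,\partial/\partial v_j$ to $-\ln G(U)=\sum_k\ln(1+q_k/d_k)$. The term $k=j$ has the form $\ln(1+v_j/A(B,v_j))$, so it contributes at least $v_j/(A(B,v_j)+v_j)=q_j/e_j$. The terms $k>j$ contribute
$$-\sum_{k>j}\frac{p_{jk}p_{kj}q_k}{d_ke_k}\ \ge\ -\frac{q_j}4\sum_{k>j}\frac1{e_{k-1}e_k}\ \ge\ -\frac{q_j}2\sum_{k>j}\Big(\frac1{e_{k-1}}-\frac1{e_k}\Big)\ \ge\ -\frac{q_j}{2e_j}.$$
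The total is positive. $\eop$

\begin{lemma}\label{sub}
Suppose that $1\in S$ and $0\le m\le|S|/2$. If $S'$ is the set of players who survive a round of $m$ matches among $S$, then $E[G(S')]\ge G(S)$.
\end{lemma}
{\bf Proof:} We use induction on $|S|$. The case $m=0$, which includes $|S|=1$, is trivial. Assume that $m\ge1$, and relabel so that $S=\{1,\ldots,n\}$. Put $z=v_n$, and for $j<n$ and $R\subseteq S-n$ define
$$a_j=(x+z)p_{jn},\qquad a(R)=\sum_{j\in R}a_j=A(R,z),\qquad \Gamma(R)=\frac{G(R)}{a(R)+z}.$$
Then $a_1=x$, $a_j\ge v_j$, and $G(R+n)=a(R)\Gamma(R)$. Write $\bar a=a(S-n)$.

Let $S^0$ be the set that would have survived had player $n$ withdrawn after the draw, leaving its opponent, if any, with a bye. Given whether $n$ was drawn to play, the draw induced on $S-n$ is uniform, with either $m-1$ or $m$ matches. So $E[G(S^0)]\ge G(S-n)$ by the induction hypothesis. Since $(\bar a+z)G(S)=\bar a\,G(S-n)$, it suffices to prove that $E[D]\ge0$, where
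$$D=\frac{(\bar a+z)G(S')-\bar a\,G(S^0)}{z}.$$

Let $O=\{2,\ldots,n-1\}$. For $j\in O$, let $\Pi_j$ be the set of draws of $m-1$ matches among $S-j-n$, and write
$$\langle Y\rangle_j=\sum_{\pi\in\Pi_j}E[Y\mid\pi].$$
For such a draw, let $B$ be the set of players with byes, let $W$ be the set of match winners, and let $R=B\cup W$. Let $q_\pi$ be the probability that player 1 loses, which is 0 if it has a bye. Let $R^*$ be what $R$ would be if player 1 were awarded its match. Independently of $R^*$, we have $R=R^*$ with probability $1-q_\pi$, and otherwise $1\notin R$.

We now sum $E[D\mid\mbox{draw}]$ over the draws on $S$, which we divide into three classes. Call the three sums $\Sigma_1,\Sigma_2,\Sigma_3$.

\begin{enumerate}
\item {\it Player $n$ has a bye.} Here $S'=S^0+n$, and
$$D=-(\bar a-a(S^0))\Gamma(S^0)=-\Gamma(S^0)\sum_{j\in O,\ j\ {\rm loses}}a_j,$$
where we used that $\Gamma(S^0)=0$ if player 1 loses. Deleting a loser $j$ and player $n$ leaves a draw in $\Pi_j$ with one marked bye, namely the player $k$ who beat $j$. Since $a_jp_{kj}\le a_jp_{kn}=p_{jn}a_k$,
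$$\Sigma_1=-\sum_{j\in O}\Big\langle\Gamma(R)\sum_{k\in B}a_jp_{kj}\Big\rangle_j\ge-\sum_{j\in O}p_{jn}\langle a(B)\Gamma(R)\rangle_j.$$

\item {\it Player $n$ meets $j\in O$.} The other matches form a draw in $\Pi_j$. With $G_j=G(R+j)$ and $G_n=G(R+n)$,
$$E[D\mid\mbox{draw},R]=p_{jn}G_j+p_{nj}G_n+\frac{\bar a\,(G_n-G_j)}{v_j+z}.$$
Lemma \ref{Gprop}(i) and $A(R,v_j)\le a(R)$ give $G_j\le G_n\,(a(R)+z)/(a(R)+v_j)$. As $\bar a\ge a(R)+v_j$, it follows that $\bar a\,(G_n-G_j)\ge(v_j-z)G_n$. The conditional expectation is therefore at least $p_{jn}(G_j+G_n)$, and
$$\Sigma_2\ge\sum_{j\in O}p_{jn}\langle G(R+j)+a(R)\Gamma(R)\rangle_j.$$

\item {\it Player $n$ meets player 1.} Here
$$E[D\mid\mbox{draw},S^0]=-\frac{\bar a-x}{x+z}\,G(S^0)=-G(S^0)\sum_{j\in O}p_{jn}.$$
Fix the draw, and let $g=E[G(S^0)]$ and $g_j=E[G(S^0)\mid j\in S^0]$. If $j$ has a bye, then $g=g_j$. If $j$ meets $k$ and $v_j\ge v_k$, then $g=p_{jk}g_j+p_{kj}g_k$, and $g_j\le g_k$ by Lemma \ref{Gprop}(ii). Consequently,
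$$(p_{jn}+p_{kn})g-p_{jn}g_j-p_{kn}g_k=\frac{v_jv_k}{v_j+v_k}\Big(\frac1{v_j+z}-\frac1{v_k+z}\Big)(g_k-g_j)\le0.$$
Thus $g\sum_{j\in O}p_{jn}\le\sum_{j\in O}p_{jn}g_j$. Putting player 1 in the place of $j$ is a bijection from the draws of $m-1$ matches among $O$ to $\Pi_j$. It turns $g_j$ into $E[G(R^*+j)\mid\pi]$. Hence
$$\Sigma_3\ge-\sum_{j\in O}p_{jn}\langle G(R^*+j)\rangle_j.$$
\end{enumerate}
Adding the three bounds gives
$$\Sigma_1+\Sigma_2+\Sigma_3\ge\sum_{j\in O}p_{jn}\langle a(W)\Gamma(R)-q_\pi G(R^*+j)\rangle_j.$$
Since $G(R^*+j)\le G(R^*+n)=a(R^*)\Gamma(R^*)$, it remains to show for each $j$ that
\begin{equation}\label{last}
\langle a(W)\Gamma(R)\rangle_j\ge\langle q_\pi a(R^*)\Gamma(R^*)\rangle_j.
\end{equation}

A draw in which player 1 plays contributes $(1-q_\pi)E[a(R^*\setminus B)\Gamma(R^*)\mid\pi]$ to the left side. Because $1-q_\pi\ge q_\pi$, inequality (\ref{last}) will follow from
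\begin{equation}\label{last2}
\langle {\bf 1}_{\{1\in B\}}\,a(W)\Gamma(R)\rangle_j\ge\langle q_\pi a(B)\Gamma(R^*)\rangle_j.
\end{equation}
Both sides vanish if $m=1$. Otherwise, expand $a(W)$ and $a(B)$. A term on the left singles out a match between two players $k$ and $l$. A term on the right also singles out two players $k$ and $l$, of whom one has a bye and the other meets player 1. On either side, the players other than $1,j,k,l,n$ have a draw of $m-2$ matches.

Fix $k,l$ with $v_k\ge v_l$, and fix that draw and its results. Let $R_0$ consist of its survivors and player 1, and put
$$\gamma_i=a_i\Gamma(R_0+i)=G(R_0+i)\,\frac{a_i}{a(R_0)+a_i+z},\qquad i=k,l.$$
Apart from the common probability of the fixed results, the terms on the left total $p_{kl}\gamma_k+p_{lk}\gamma_l$, and those on the right total $q_l\gamma_k+q_k\gamma_l$. Now $a_l\le a_k$, and Lemma \ref{Gprop}(i) gives $G(R_0+l)\le G(R_0)\le2G(R_0+k)$. Hence $\gamma_l\le2\gamma_k$. Using $q_l\le p_{lk}$ and $q_k\le1/2$, we obtain
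$$(p_{kl}-q_l)\gamma_k-(q_k-p_{lk})\gamma_l\ge\big(p_{kl}-\tfrac12\big)(2\gamma_k-\gamma_l)\ge0.$$
This proves (\ref{last2}) and the lemma. $\eop$

\bigskip\noindent
{\bf Proof of Theorem \ref{main}:} By Lemma \ref{sub}, the value of $G$ at the set of remaining players is a submartingale. It starts at $L$ and ends as the indicator that player 1 wins. Therefore $P_1\ge L$.

We have $A_k\ge\sum_{j<k}v_j$, with strict inequality when $v_{k-1}<v_1$. This gives the comparison with $v_1/V$.

If $v_2=\cdots=v_n$ and $q=q_2$, then $d_k+q_k=k/2$, and so
\begin{equation}\label{special}
L=\prod_{k=2}^n\Big(1-\frac{2q}k\Big).
\end{equation}
This equals $P_1$ under the one-match format, since a given one of $k$ remaining players takes part in the next match with probability $2/k$. $\eop$

\bigskip\noindent
{\em Remarks:}
\begin{enumerate}
\item For fixed $q$, the product (\ref{special}) is of order $n^{-2q}$, whereas $v_1/V$ is of order $1/n$. With $v_1=9$ and all other values equal to 1, the orders are $n^{-1/5}$ and $n^{-1}$.
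\item The format dependent bound of \cite[Theorem 3]{Adler} can exceed $L$, but it can also be far smaller. Take the balanced format with $n=2^s$, and let $v_1=9$ and $v_2=\cdots=v_{s+1}=1$. As the other values tend to 0, that bound is $0.9^s$, the bound (\ref{old}) tends to $9/(9+s)$, and the limit of $L$ is of order $s^{-1/5}$.
\end{enumerate}

\section{Bounds for the Other Players}

We now show that the win probability per unit of value is higher for stronger players.

\begin{theorem}\label{ratio}
Under every format, $P_1/v_1\ge P_2/v_2\ge\cdots\ge P_n/v_n$.
\end{theorem}

We need some notation and two lemmas. All draws can be made in advance, by pairing places that will later be filled by winners. The resulting {\it schedule} has a distribution that does not depend on the values. The {\it line} of a player is the sequence of matches it would play if it never lost.

In this section $x$ is an arbitrary positive number. For a given format, let $F(x;T)$ be the win probability of a player of value $x$ when the other players have the list of values $T$, with $F(x;\emptyset)=1$. If $w_1,\ldots,w_N$ are the values of the opponents who arrive along this player's line, then
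\begin{equation}\label{line}
F(x;T)=E\Big[\prod_{i=1}^N\frac{x}{x+w_i}\Big].
\end{equation}
The distribution of $(w_1,\ldots,w_N)$ does not depend on $x$, so $F$ is increasing in $x$. It need not be decreasing in the other values, as an example in \cite{Adler} shows.

\begin{lemma}\label{rival}
If $v\ge u>0$ and no value in $R$ exceeds $v$, then
$$(x+v)F(x;v,R)\ge(x+u)F(x;u,R).$$
\end{lemma}
{\bf Proof:} Give the player in question the value $t\le v$. Condition on the schedule and on the results of all matches that lie on neither its line nor the line of the player of value $x$. Suppose that its line has $l$ matches before the two lines meet. The opponents in these matches now have fixed values, each at most $v$. Let $Y_t$ be the value of the player who emerges from them.

The conditional win probability of the player of value $x$ is $E[1/(x+Y_t)]$ times a factor that does not depend on $t$. It therefore suffices to show that
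$$\chi(t)=(x+t)E[1/(x+Y_t)]$$
attains its maximum over $(0,v]$ at $t=v$.

We use induction on $l$. If $l=0$, then $\chi=1$. Otherwise, let $w$ be the value of the first opponent, and let $\tilde\chi$ be the corresponding function for the last $l-1$ matches. Then
$$\chi(t)=\frac t{t+w}\,\tilde\chi(t)+\frac{w(x+t)}{(t+w)(x+w)}\,\tilde\chi(w).$$
By the induction hypothesis, $\tilde\chi(u)$ and $\tilde\chi(w)$ are at most $\tilde\chi(v)$. Therefore
$$\chi(v)-\chi(u)\ge\frac{w(v-u)}{(v+w)(u+w)}\Big[\tilde\chi(v)-\frac{x-w}{x+w}\,\tilde\chi(w)\Big]\ge0.\eop$$

\begin{lemma}\label{elastic}
For every value $v$ in $T$, the function $\frac{x+v}{x}F(x;T)$ is increasing in $x$.
\end{lemma}
{\bf Proof:} Since $(x+u)/(x+v)$ increases in $x$ when $u\le v$, we may assume that $v$ is the largest value in $T$. Fix a player with this value. We use induction on the number of rounds. Let $\tilde F$ refer to the format with its first round deleted.

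Suppose that the players of values $x$ and $v$ meet in round 1, as they must if there is only one round. Given the list $R$ of values of the other survivors, the conditional value of the function is $\tilde F(x;R)$, which is increasing.

Now suppose that they do not meet. Regard a bye as a match against an opponent of value 0. Condition on their two opponents, of values $u$ and $w$, but not on which of them meets which. Condition also on the list $R$ of values of the survivors among all the other players. Put $\Phi_t(x)=\frac{x+t}x\tilde F(x;t,R)$. The two assignments of opponents are equally likely, so twice the conditional value of the function is
\begin{equation}\label{twice}
b(x)\Phi_v(x)+c(x)\Big[\frac u{u+v}\Phi_u(x)+\frac w{w+v}\Phi_w(x)\Big],
\end{equation}
where a term with coefficient 0 is omitted, and
$$b(x)=\frac v{v+u}\,\frac x{x+w}+\frac v{v+w}\,\frac x{x+u},\qquad c(x)=\frac{x(x+v)}{(x+u)(x+w)}.$$

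Each $\Phi_t$ is increasing by the induction hypothesis, and $b'\ge0$. So (\ref{twice}) has a nonnegative derivative wherever $c'\ge0$. Where $c'<0$, we use that $\Phi_u$ and $\Phi_w$ are at most $\Phi_v$, by Lemma \ref{rival}. The derivative is then at least $(b'+\sigma c')\Phi_v$, where $\sigma=\frac u{u+v}+\frac w{w+v}$. With $Z=(x+u)^2(x+w)^2$, we have
\begin{align*}
Zb'&=\frac{vw(x+u)^2}{v+u}+\frac{vu(x+w)^2}{v+w}\ \ge\ vx^2\Big(\frac w{v+u}+\frac u{v+w}\Big),\\
Zc'&=(u+w-v)x^2+2uwx+uvw\ \ge\ -vx^2.
\end{align*}
Consequently,
$$Z(b'+\sigma c')\ge\frac{vx^2(w-u)^2}{(v+u)(v+w)}\ge0.$$
The probabilities of the conditioning events do not depend on $x$, so averaging completes the proof. $\eop$

\bigskip\noindent
{\bf Proof of Theorem \ref{ratio}:} Let $i<j$, $x=v_i$ and $y=v_j$. We use induction on the number of rounds, with $\tilde F$ and $\Phi_t$ as in the preceding proof. We compare the contributions of the outcomes of round 1 to $P_i/x$ and $P_j/y$. Outcomes in which both players lose contribute nothing.
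\begin{enumerate}
\item If $i$ and $j$ meet and the other survivors have values $R$, the conditional contributions are $\tilde F(x;R)/(x+y)$ and $\tilde F(y;R)/(x+y)$. The first is at least the second. This is the only case when there is one round.
\item If both advance, the induction hypothesis applies.
\item Suppose that one of them beats a specified third player of value $w$ (or has a bye, with $w=0$), while the other loses to a specified player of value $u$. Let the remaining survivors have values $R$. Pair this outcome with the one in which the roles of $i$ and $j$ are interchanged. Apart from a common factor, the contribution of the pair to $P_i/x$ is
$$\frac1{x+w}\,\frac u{u+y}\,\tilde F(x;u,R)=\frac u{(u+x)(u+y)}\cdot\frac x{x+w}\,\Phi_u(x).$$
Its contribution to $P_j/y$ is the same expression with $x$ and $y$ interchanged. By Lemma \ref{elastic}, the first is at least the second.
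\end{enumerate}
Summing over the outcomes gives $P_i/x\ge P_j/y$. $\eop$

\bigskip
Combining the two theorems improves the second part of (\ref{old}).

\begin{corollary}
Under every format,
$$P_i\le\frac{v_i}{v_2+\cdots+v_i}\,(1-L),\qquad i=2,\ldots,n.$$
For $i=n$ this bound is at most $v_n/V$, and is strictly smaller if $v_1>v_{n-1}$. It equals $P_n$ under the one-match format if $v_2=\cdots=v_n$.
\end{corollary}
{\bf Proof:} By Theorems \ref{main} and \ref{ratio},
$$1-L\ge P_2+\cdots+P_i\ge(P_i/v_i)(v_2+\cdots+v_i).$$
The statements for $i=n$ follow from the corresponding statements about $L$ in Theorem \ref{main}. $\eop$

\section{Two-Sided Bounds on Win Probabilities}

Let $X_1,\ldots,X_n$ be independent exponential random variables with means $v_1,\ldots,v_n$. For $i\in S$, let $Q_i(S)$ be the probability that $X_i$ is the largest of the $X_j$, $j\in S$. Set $Q_i(S)=0$ for $i\notin S$, and write $Q_i=Q_i(\{1,\ldots,n\})$.

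\begin{theorem}\label{major}
Under every format, for $k=1,\ldots,n$,
$$\sum_{i\le k}\frac{v_i}V\le\sum_{i\le k}P_i\le\sum_{i\le k}Q_i.$$
\end{theorem}
{\bf Proof:} The ratio $\sum_{i\le k}P_i/\sum_{i\le k}v_i$ decreases in $k$ by Theorem \ref{ratio}, and it equals $1/V$ when $k=n$. This proves the first inequality.

For the second, define for distinct $i,j\in S$
$$\kappa_{ij}(S)=\frac1{v_iv_j}\int_0^\infty e^{-t/v_i-t/v_j}\prod_{l\in S-i-j}(1-e^{-t/v_l})\,dt,$$
and let $\kappa_{ij}(S)=0$ if $i$ or $j$ is not in $S$. Then $\kappa_{ij}=\kappa_{ji}$ and $Q_i(S-j)-Q_i(S)=v_j\kappa_{ij}(S)$. Summing over $i\ne j$ gives $Q_j(S)=v_j\sum_{i\ne j}\kappa_{ij}(S)$ when $|S|\ge2$.

Play a round in continuous time, with all its matches starting at time 0. While its match is unfinished, player $j$ is eliminated at rate $1/v_j$, and a match ends at its first elimination. This gives the correct match probabilities. Let $S_t$ be the set remaining at time $t$, and let $I_j$ indicate that $j$ is then in an unfinished match. The preceding identities yield
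\begin{equation}\label{drift}
\frac d{dt}\sum_{i\le k}E[Q_i(S_t)]=\sum_{i\le k<j}E[\kappa_{ij}(S_t)(I_j-I_i)],
\end{equation}
since the terms with both indices at most $k$ cancel.

Fix $i<j$. Draws in which they meet contribute nothing to their term in (\ref{drift}). Pair every other draw with the one in which $i$ and $j$ are interchanged. Consider the event that both are in $S_t$, with $I_j=1$ and $I_i=0$, and let $\tau\le t$ be the time at which the opponent of $i$ was eliminated ($\tau=0$ for a bye). In the interchanged draw, the same elimination times of the other players give the same set $S_t$, with $I_i=1$ and $I_j=0$, provided that $i$ and $j$ survive. The probabilities that $i$ and $j$ survive as required in the two draws satisfy
$$e^{-\tau/v_i-t/v_j}\le e^{-\tau/v_j-t/v_i},$$
because $v_i\ge v_j$. Hence every term in (\ref{drift}) is nonpositive.

Letting $t\to\infty$ shows that $\sum_{i\le k}Q_i(\cdot)$, evaluated at the set of remaining players, is a supermartingale from round to round. It ends as the indicator that one of the players $1,\ldots,k$ wins. $\eop$

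\bigskip
The same random variables determine the order of $\ln P_1$.

\begin{theorem}\label{order}
Let $\mu=E[\max(X_2,\ldots,X_n)]$. Under every format,
$$e^{-2\mu/v_1}\le P_1\le e^{-(\ln2)\mu/v_1}.$$
Neither $2$ nor $\ln2$ can be replaced by a better constant valid for all $n$, all values and all formats.
\end{theorem}

For $S\subseteq\{2,\ldots,n\}$, let $M(S)=\max_{j\in S}X_j$, with $M(\emptyset)=0$, and let $\mu(S)=E[M(S)]$. We need the following lemma.

\begin{lemma}\label{expo}
For $j\in S$, we have $\mu(S)-\mu(S-j)=v_jQ_j(S)$. Also,
$$\sum_{j\in S}v_jQ_j(S)\Big(1+\sum_{k\in S-j}p_{kj}\Big)\ge\frac12\sum_{k\in S}v_k.$$
\end{lemma}
{\bf Proof:} We have $M(S)-M(S-j)=(X_j-M(S-j))^+$, so the first statement follows from the lack of memory property. The same property gives, for distinct $j,k\in S$,
$$Q_j(S)=p_{jk}\,P\big(\min(X_j,X_k)+v_j\xi>M(S-j-k)\big),$$
where $\xi$ is an independent exponential with mean 1. Thus $Q_j(S)/v_j\ge Q_k(S)/v_k$ when $v_j\ge v_k$.

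Write the right side of the asserted inequality as $\frac12\sum_{j,k\in S}Q_j(S)v_k$. The left side minus the right side is then
$$\frac12\sum_{j\in S}v_jQ_j(S)+\sum_{j,k\in S,\ j<k}\frac{(v_j-v_k)\big(v_kQ_j(S)-v_jQ_k(S)\big)}{2(v_j+v_k)}\ge0.\eop$$

\bigskip\noindent
{\bf Proof of Theorem \ref{order}:} Scale the values so that $v_1=1$. Award player 1 all its matches, and let $C$ be the expected total value of its opponents. By (\ref{line}), the inequality $1/(1+w)\ge e^{-w}$, and Jensen's inequality, $P_1\ge e^{-C}$.

Consider a round that starts with the set $S+1$, and let $\alpha$ be the probability that a given pair meets in it. The round adds an expected amount $\alpha\sum_{k\in S}v_k$ to the total. It eliminates $j\in S$ with probability $\alpha(1+\sum_{k\in S-j}p_{kj})$. If $U$ is the set eliminated, then
$$M(S)-M(S\setminus U)\ge\sum_{j\in U}\big(M(S)-M(S-j)\big),$$
because at most one term on the right is nonzero. By Lemma \ref{expo}, the expected decrease of $\mu(S)$ in the round is therefore at least $\frac\alpha2\sum_{k\in S}v_k$. Summing over the rounds gives $C\le2\mu$, which proves the lower bound.

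By Theorem \ref{major}, the upper bound will follow if $Q_1(S+1)\le2^{-\mu(S)}$ for all $S$. This is true for $S=\emptyset$, and we proceed by induction on $|S|$. Conditioning on which exponential is the smallest, and using $2^y\le1+y$ for $0\le y\le1$, we get
\begin{align*}
\Big(1+\sum_{j\in S}\frac1{v_j}\Big)Q_1(S+1)&=\sum_{j\in S}\frac{Q_1(S-j+1)}{v_j}\le2^{-\mu(S)}\sum_{j\in S}\frac{2^{v_jQ_j(S)}}{v_j}\\
&\le2^{-\mu(S)}\Big(\sum_{j\in S}\frac1{v_j}+1\Big).
\end{align*}

The upper bound is attained by two equal players. For the lower bound, take $v_2=\cdots=v_n=v$ and the one-match format. Then $\mu=vH_{n-1}$, and (\ref{special}) gives $-\ln P_1\ge\frac{2v}{1+v}(H_n-1)$. So $-(\ln P_1)/\mu$ tends to 2 as $v\to0$ and $n\to\infty$. $\eop$

\bigskip\noindent
{\em Remark:} Let $K=\max_{k\ge2}v_k\ln k$. Since $\mu\ge v_kH_{k-1}\ge v_k\ln k$, we have $\mu\ge K$. Since $v_k\le K/\ln2$ for $k\ge2$, we also have
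$$\mu\le2K+\sum_{k\ge2}E[(X_k-2K)^+]\le2K+\sum_{k\ge2}\frac{v_k}{k^2}\le3K.$$
Thus $-\ln P_1$ is of order $\max_k(v_k/v_1)\ln k$, whatever the format. For example, if $v_1=2$ and $v_k=1/\ln k$ for $k\ge2$, then $P_1\ge e^{-3}$ for every $n$, whereas $v_1/V$ is of order $(\ln n)/n$.

\section{A Counterexample on Best and Worst Formats}

In view of Theorem \ref{main}, one might expect the one-match format always to be the worst for player 1, as was conjectured in \cite{Adler}. It can in fact be better than the format conjectured to be the best. The reason is that it gives the very weak players more matches against the strong ones, and the upsets they inflict on player 1's rivals can outweigh the added risk to player 1.

\begin{theorem}
Suppose that $n=2^s$ with $s\ge14$, or that $n$ is sufficiently large. Then there are values $v_1>v_2=v_3>v_4=\cdots=v_n>0$ for which $P_1$ is strictly larger under the one-match format than under the balanced format.
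\end{theorem}
{\bf Proof:} Fix $n$, and take the values $(x,1,1,\epsilon,\ldots,\epsilon)$. By (\ref{line}), as $x\to\infty$,
\begin{equation}\label{bigx}
P_1=1-C(\epsilon)/x+O(x^{-2}),
\end{equation}
where $C(\epsilon)$ is the expected total value of the opponents along the line of player 1.

Two of the lines of players 1, 2 and 3 meet first, in a match $I$, and the third line joins them in a later match $J$. Define
\begin{itemize}
\item $e$, the expected number of matches before $I$ on a randomly chosen one of the first two lines;
\item $f$, the expected number before $J$ on the third line;
\item $g$, the expected number on the merged line strictly between $I$ and $J$;
\item $h$, the expected number on the common line after $J$.
\end{itemize}
In each of these matches, the opponent arriving from outside the three lines has value $\epsilon$. A player of value 1 survives $l$ such matches with probability $1-l\epsilon+O(\epsilon^2)$.

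The distribution of the schedule is unchanged by permuting players 1, 2 and 3. With probability $2/3$ the line of player 1 passes through $I$, and the expected total is then
$$\epsilon(e+g+h)+(1-\epsilon e)+(1-\epsilon f)+O(\epsilon^2).$$
Otherwise the expected total is $\epsilon(f+h)+(1-\epsilon g)+O(\epsilon^2)$, since it takes two upsets for a player of value $\epsilon$ to win $I$. Therefore
\begin{equation}\label{smalleps}
C(\epsilon)=\frac53-\frac\epsilon3\,\Delta+O(\epsilon^2),\qquad\mbox{where}\quad\Delta=f-g-3h.
\end{equation}
It suffices to show that $\Delta$ is strictly larger under the one-match format. We can then choose $\epsilon$ small in (\ref{smalleps}), and after that $x$ large in (\ref{bigx}).

Let $h_2$ be the expected number of matches on the common line of players 1 and 2 after the match in which their lines meet. Then $h_2=h+(1+g)/3$, and so
\begin{equation}\label{Delta}
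\Delta=f+1-3h_2.
\end{equation}

Consider the one-match format. Condition on the rounds of $I$ and $J$ and on which lines meet in $I$. In the round of $I$ the third line has a bye. In every other round before $J$, the two or three distinct lines are equally likely to play. Hence $f=e+g$. Counting the matches on the line of player 1 now gives
$$2H_n-2=\sum_{k=2}^n\frac2k=\frac23(e+g+2)+\frac13(f+1)+h=f+h+\frac53.$$
Let $\alpha_k$ and $\beta_k$ be the probabilities that two, respectively three, given lines have merged into one by the time $k$ players remain. The probability that three given lines have become exactly two is $3(\alpha_k-\beta_k)$. So $\alpha_n=\beta_n=0$ and, for $k\ge3$,
$$\alpha_{k-1}=\alpha_k+\frac{2(1-\alpha_k)}{k(k-1)},\qquad\beta_{k-1}=\beta_k+\frac{6(\alpha_k-\beta_k)}{k(k-1)}.$$
The right sides are increasing in $\alpha_k$ and $\beta_k$, and the recursions are also satisfied by $\frac2{k+1}$ and $\frac6{(k+1)(k+2)}$. By backward induction, these are upper bounds for $\alpha_k$ and $\beta_k$. It follows that
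$$h_2=\sum_{k=2}^n\frac{2\alpha_k}k\le\sum_{k\ge2}\frac4{k(k+1)}=2,\qquad h=\sum_{k=2}^n\frac{2\beta_k}k\le\sum_{k\ge2}\frac{12}{k(k+1)(k+2)}=1.$$
By (\ref{Delta}) and $H_n>\ln n+0.577$, the one-match format has
\begin{equation}\label{one}
\Delta\ge2H_n-\frac{29}3>2\ln n-8.513.
\end{equation}

The balanced format has $\Delta\le f\le\lceil\log_2n\rceil$. Since $1/\ln2<2$, this is below (\ref{one}) for all sufficiently large $n$.

Finally, let $n=2^s$ and consider the balanced format. Every line has $s$ matches, so $f=s-1-h$. After $t$ rounds, the lines have merged into random groups of size $2^t$. Thus
$$h_2=\sum_{t=0}^{s-1}\frac{2^t-1}{n-1}=1-\frac s{n-1},\qquad h=\sum_{t=0}^{s-1}\frac{(2^t-1)(2^t-2)}{(n-1)(n-2)}\ge\frac13-\frac2{n-2}.$$
For $s\ge14$, equation (\ref{Delta}) gives
$$\Delta\le s-\frac{10}3+\frac{3s+2}{n-2}<s-3.33<1.386\,s-8.513,$$
which is again below (\ref{one}). $\eop$

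\bigskip\noindent
{\em Remark:} We have not determined the smallest $n$ for which either part of the conjecture fails, nor which formats are best and worst for general values. Theorem \ref{order} limits how much the choice can matter: if $P_1$ and $P_1'$ are the strongest player's win probabilities under any two formats, then $P_1'\ge P_1^{\,2/\ln2}$.

\end{document}
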